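\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\HH{{\cal H}}
\def\Cov{\operatorname{Cov}}

\begin{document}

\title{Sustainable odds under Gaussian model error: an exact criterion, the least excess, and the value of seeing the bets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forecaster with an imperfect model can guard against informed bettors by issuing odds that sum to more than one. We determine what is needed to keep bounded the wealth of a bettor who knows the true probabilities, cannot borrow, and need not bet. The setting is one-step forecasting of a nonlinear system with Gaussian noise, where the model error is a Gaussian random field of known, bounded covariance. For every way of setting odds without seeing the bets, bankruptcy occurs, almost surely, exactly when a series computed from the forecaster's own data diverges. For threshold events that do not become extreme, and posterior variances $\sigma_t^2$ that are not summable but decay fast enough, the least sustainable margin is $\sigma_t(2\log\sum_{s\le t}\sigma_s^2)^{1/2}$ to first order. A corresponding result holds for an urn with a uniform prior. Finally, take stationary model error of smoothness $\beta$ on an evenly visited $d$-dimensional torus. Seeing past bets then makes probabilistic odds on threshold events sustainable if and only if $\beta>d/2$, and otherwise multiplies the least excess by exactly $\sqrt{1-2\beta/d}$.
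\end{abstract}

\section{Introduction}

This paper is about the price of forecasting with a model that is wrong. Suppose a weather service quotes odds each evening on an overnight frost, and sells cover to growers at those odds. Its model has errors that depend on the state of the atmosphere, and it learns about them only gradually. A customer who understood these errors could buy cover when it was cheap and stay away otherwise. The service must therefore charge more than its probabilities suggest. It would like to charge as little as it safely can.

\citet{Judd} posed this problem as a game between a Forecaster, a Client and Nature. The Forecaster is to avoid bankruptcy with odds as close to probabilities as possible, although the Client may know the true probabilities. The Forecaster is also to behave as a scientist, who sees what Nature does but never how the Client bets. \citet{Smith10,Smith12} calls such odds \emph{sustainable} and proposes them for decision support when models are inadequate; see also \citet{Frigg}. Judd computed odds for an urn and for independent Gaussian observations by setting the expected gain from compulsory bets to zero. That rule does not decide whether bankruptcy occurs, and he left aside model errors that depend on the state.

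We solve the problem for one-step forecasts when the noise and the model error are Gaussian. The next subsections describe the results and earlier work. Section~\ref{sec:theory} sets out the game and proves an exact criterion for bankruptcy. In section~\ref{sec:examples} we compute least sustainable odds. Section~\ref{sec:book} determines, for a standard family of model errors, what the scientist gives up by not seeing the bets.

\subsection{Excess and bankruptcy}

Odds on $m$ exclusive and exhaustive events are numbers $q_i>0$ with $\sum_iq_i\ge1$. A unit staked on event $i$ returns $1/q_i$ if it occurs, and the \emph{excess} is $\sum_iq_i-1$. Our Client has finite capital and may stake any part of it. The Forecaster is bankrupted if the Client's wealth grows without bound, so that no reserve would suffice.

This notion underlies the study of randomness for interval forecasts \citep{deCooman}, and is related to asymptotic arbitrage under transaction costs \citep{Klein}. For probabilistic odds it is classical that bankruptcy is decided by a sum of squared Hellinger distances between the forecasts and the truth \citep{KLS,Vovk09}. The same holds for general odds (Lemma~\ref{lem:kelly}). However, this sum involves the truth, so the Forecaster cannot evaluate it, and it does not say what the best Forecaster can achieve.

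\subsection{Model error}

Following \citet{Kennedy}, we treat the difference between system and model as an unknown function of the state, with a Gaussian prior of bounded variance. No finite set of parameters need describe it. The states may depend on past observations in any way, so the dynamics may be nonlinear, and no stationarity or mixing is assumed.

Our main result, Theorem~\ref{thm:main}, is that each term of the Hellinger sum may be replaced by the posterior expectation it had when the odds were issued. This changes neither the convergence of the sum nor its rate of divergence, whatever rule the Forecaster follows. The statement is false for general priors.

The criterion gives the least sustainable margin for threshold events, under the conditions of Theorem~\ref{thm:threshold}, and the method also handles Judd's urn (Theorem~\ref{thm:urn}). Intervals that eventually always contain the truth are a known sufficient protection \citep{Robbins,Srinivas}. What is new here, as far as we know, is a condition that is also necessary, and that applies to all odds.

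\subsection{Scientists and bookmakers}

A bookmaker sees past bets and can move the odds in response. \citet{Zhao} use this to make the average loss to bounded stakes vanish, and \citet{Bhatt} find the optimal bookmaker for repeated bets on one binary event. Defensive forecasting \citep{VTS} prevents any gain by a bettor whose continuous strategy is announced in advance. We require bounded wealth, over infinitely many events, against an informed Client whose strategy is unknown and who may bet in order to mislead.

Theorem~\ref{thm:book} treats stationary model error of smoothness $\beta$ on an evenly visited $d$-dimensional torus. It shows a sharp transition. If $\beta>d/2$ the bookmaker needs no excess at all. If $\beta<d/2$ seeing the bets saves only the constant factor $\sqrt{1-2\beta/d}$.

\section{Assessment of odds forecasts}\label{sec:theory}

\subsection{The game}\label{sec:game}

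In round $t=1,2,\dots$ Nature produces the observation
\begin{equation}\label{eq:model}
 Y_t=\mu_t+\theta(x_t)+\xi_t\in\R^k .
\end{equation}
Here $x_t$ is the current state, $\mu_t$ is the model's prediction, and the $\xi_t$ are independent standard Gaussian vectors. The model error $\theta$ is a measurable centred Gaussian field, independent of the noise, with $0\prec\Cov\theta(x)\preceq\kappa^2I$ for all $x$. Probabilities always include the draw of $\theta$.

The Forecaster's information after round $t$ is $\F_t=\F_0\vee\sigma(Y_1,\dots,Y_t)$. The field $\F_0$ is independent of $\theta$ and the noise, and carries any external inputs or randomisation. The events of round $t$ are $E_{t,i}=\{Y_t\in D_{t,i}\}$, where $D_{t,1},\dots,D_{t,m}$ partition $\R^k$ into sets of positive volume. This partition, $x_t$, $\mu_t$ and the odds $q_t$ are $\F_{t-1}$-measurable, and otherwise arbitrary.

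The Client's information $\HH_t$ consists of $\F_t$, the whole function $\theta$, and private random numbers independent of everything else. The Client starts with wealth $W_0=1$ and stakes $\HH_{t-1}$-measurable fractions $b_{t,i}\ge0$ of current wealth, with $\sum_ib_{t,i}\le1$. Thus
\[
 W_t=W_{t-1}X_t,\qquad X_t=1-\sum_jb_{t,j}+\frac{b_{t,i}}{q_{t,i}}\quad\hbox{on }E_{t,i}.
\]

The dependence of $x_t$ on the past does not alter the likelihood. So given $\F_{t-1}$ the field $\theta$ is Gaussian, with the same formulae as for states fixed in advance. Write $\hat\theta_t$ for its mean. The error
\[
 e_t=\theta(x_t)-\hat\theta_t(x_t)
\]
then has conditional law $N(0,\Sigma_t)$, where $0\prec\Sigma_t\preceq\kappa^2I$.

\subsection{Optimal Client strategy}

For a strictly positive probability vector $\pi$ and odds $q$, define
\[
 h(\pi,q)=\min\Big\{\|\sqrt\pi-\sqrt p\|_2\colon 0\le p_i\le q_i,\ \textstyle\sum_ip_i=1\Big\}\le\sqrt2 .
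\]
Choose $\rho\ge1$ so that the numbers $p_i=\min(q_i,\rho\pi_i)$ sum to one. This $p$ attains the minimum, since it satisfies the Lagrange conditions for maximising the concave function $\sum_i\sqrt{\pi_ip_i}$. We have $\|\pi-p\|_1=2\sum_i(\pi_i-q_i)_+$, and hence
\begin{equation}\label{eq:hbounds}
 \sum_i(\pi_i-q_i)_+\le h(\pi,q)\le\frac{2}{\sqrt{\min_i\pi_i}}\sum_i(\pi_i-q_i)_+ .
\end{equation}
The stakes of \citet{Kelly} are $b_i=(\pi_i-q_i/\rho)_+$. They sum to $1-1/\rho$, and multiply wealth by $\pi_i/p_i$ when event $i$ occurs.

Put $\pi_{t,i}=\Pr(E_{t,i}\mid\HH_{t-1})$ and $h_t=h(\pi_t,q_t)$. The next lemma adapts the argument of \citet{KLS}. It does not use (\ref{eq:model}). It holds for any filtration in which odds and stakes are predictable, outcomes are adapted, and the $\pi_{t,i}$ are positive.

\begin{lemma}\label{lem:kelly}
Every Client strategy has $\sup_nW_n<\infty$ almost surely on $\{\sum_th_t^2<\infty\}$. Kelly's strategy has $\log W_n\ge\sum_{t\le n}h_t^2-O(1)$ almost surely.
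\end{lemma}

\begin{proof}
Let $u_t=\sqrt{p_{t,i}/\pi_{t,i}}-1$ on $E_{t,i}$. Given $\HH_{t-1}$, it has mean $-h_t^2/2$ and second moment $h_t^2$. On $\{\sum h_t^2<\infty\}$ both $\sum u_t$ and $\sum u_t^2$ therefore converge, so $L_n=\prod_{t\le n}(1+u_t)$ has a positive limit. Since $p_t\le q_t$, the process $W_nL_n^2$ is a non-negative supermartingale for any stakes. This gives the first claim.

For Kelly's stakes $W_n=L_n^{-2}$. The positive martingale $L_n/\prod_{t\le n}(1-h_t^2/2)$ is almost surely bounded, which gives the second.
\end{proof}

Accordingly the Forecaster \emph{survives} when $\sum h_t^2<\infty$ and is \emph{bankrupted} otherwise. Odds are \emph{sustainable} if survival is almost sure.

\subsection{What the Forecaster can know}

The Forecaster cannot observe $h_t$, but can compute the Gaussian integral
\[
 r_t=\E(h_t^2\mid\F_{t-1})
\]
before issuing the odds. Let $H_n=\sum_{t\le n}h_t^2$ and $R_n=\sum_{t\le n}r_t$.

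\begin{theorem}\label{thm:main}
In the game of section~\ref{sec:game}, for any choice of odds, almost surely
\[
 \hbox{the Forecaster survives}\quad\Longleftrightarrow\quad R_\infty<\infty .
\]
Almost surely on $\{R_\infty=\infty\}$ we have $\sqrt{H_n}=\sqrt{R_n}+O(\sqrt{\log R_n})$. In particular Kelly's strategy then has $\log W_n\ge(1-o(1))R_n$.
\end{theorem}

The conditional Borel--Cantelli lemma does not give this, because $h_t$ is not $\F_t$-measurable. To see what can go wrong with other priors, suppose Nature tosses a fair coin, except in special blocks $2^j\le t<2^{j+1}$. Block $j$ is special with probability $2^{-j}$. In a special block each toss has bias $1/4$ or $3/4$, chosen independently with equal chances and told to the Client. The Forecaster sees only fair tosses. With odds $(1/2,1/2)$ every block adds the same positive amount to $R_\infty$. Yet only finitely many blocks are special, so the Forecaster survives.

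The theorem rests on the following inequality, in which the constant depends neither on the number of rounds nor on the dimension. Let $\Lambda=1+\sqrt{1+\kappa^2}$.

\begin{lemma}\label{lem:transport}
Let $\phi_t\colon\R^k\to\R$ be uniformly bounded, $1$-Lipschitz, $\F_{t-1}$-measurable random functions. For every $n$ and every event $B$ of positive probability,
\begin{multline*}
 \bigg|\,\E\Big(\sum_{t\le n}\phi_t(e_t)^2\Bigm|B\Big)^{1/2}
 -\E\Big(\sum_{t\le n}\E\big(\phi_t(e_t)^2\mid\F_{t-1}\big)\Bigm|B\Big)^{1/2}\bigg|\\
 \le\Lambda\sqrt{2\log(1/\Pr(B))}.
\end{multline*}
\end{lemma}

The proof uses the sequential coupling of \citet{Marton} and \citet{Talagrand}. \citet{CEG} use that coupling for a vector recentred by its own past, whereas our $e_t$ are never observed. The matrix bound in the first step is of the kind found by \citet{Hassibi}. We need Talagrand's inequality in one dimension: if $Z$ has a continuous distribution function $F$, and $\Phi$ is the standard normal distribution function, then
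\begin{equation}\label{eq:T2}
 \E\big(Z-\Phi^{-1}(F(Z))\big)^2\le2\,\mathrm{KL}(F\,\|\,\Phi),
\end{equation}
where KL denotes relative entropy.

\begin{proof}
\emph{Errors in terms of future innovations.} The innovation $\nu_s=(I+\Sigma_s)^{-1/2}(e_s+\xi_s)$ is standard Gaussian and independent of $\F_{s-1}$, and $\F_s=\F_{s-1}\vee\sigma(\nu_s)$. For $t\le s\le n$ the Gaussian updating formula is
\[
 \hat\theta_{s+1}(x_t)-\hat\theta_s(x_t)=A_{ts}\nu_s,\quad
 A_{ts}=\Cov\big(\theta(x_t),\theta(x_s)\mid\F_{s-1}\big)(I+\Sigma_s)^{-1/2}.
\]
Given $\F_n$, the vector $(\theta(x_t)-\hat\theta_{n+1}(x_t))_{t\le n}$ is centred Gaussian. Write it as the square root of its covariance applied to a standard Gaussian vector independent of $\F_n$, enlarging the probability space if necessary. For this proof only, call that vector $\nu_{n+1}$, and call the block rows of the square root $A_{t,n+1}$. Put $A_{ts}=0$ for $s<t$. Then
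\[
 e_t=\sum_{s=t}^{n+1}A_{ts}\nu_s,\qquad\hbox{that is,}\qquad e=A\nu,
\]
and $A_{ts}$ is $\F_{s-1}$-measurable. Moreover
\begin{equation}\label{eq:A}
 \sum_sA_{ts}A_{ts}^{\top}=\Sigma_t,\qquad\|A\|_{\rm op}\le\Lambda .
\end{equation}
Both assertions concern deterministic functions of $x_1,\dots,x_n$, so it is enough to check them for states fixed in advance. In that case $AA^\top=\Cov e$, which gives the first. Also $e_t=(I+\Sigma_t)^{1/2}\nu_t-\xi_t$, where each of $(\nu_t)$ and $(\xi_t)$ is an independent standard sequence. Hence $u\cdot e$ has standard deviation at most $\Lambda|u|$ for every $u$, which gives the second.

\emph{Coupling.} Let $Q=\Pr(\cdot\mid B)$. List the scalar coordinates of $\nu_1,\dots,\nu_{n+1}$ in order as $Z_1,Z_2,\dots$. Let $F_j$ be the distribution function of $Z_j$ under $Q$, given $\F_0$ and the earlier coordinates. It is continuous, because $Q\ll\Pr$. Under $Q$ the variable $Z_j'=\Phi^{-1}(F_j(Z_j))$ is standard normal, and independent of $\F_0$ and the earlier coordinates. Reassemble the $Z_j'$ into vectors $\nu_s'$. By (\ref{eq:T2}) and the chain rule for relative entropy,
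\[
 \E_Q|\nu-\nu'|^2\le2\,\mathrm{KL}(Q\,\|\Pr)=2\log(1/\Pr(B)).
\]
Define $e'=A\nu'$, keeping the same random matrix $A$. By (\ref{eq:A}),
\begin{equation}\label{eq:close}
 \E_Q|e-e'|^2\le2\Lambda^2\log(1/\Pr(B)).
\end{equation}

\emph{The law of $e_t'$.} For $u\in\R^k$ the process
\[
 \exp\sum_{s=t}^{l}\Big(\mathrm{i}\,u\cdot A_{ts}\nu_s'+\tfrac12|A_{ts}^\top u|^2\Big),\qquad l=t-1,\dots,n+1,
\]
is a bounded $Q$-martingale. By (\ref{eq:A}) its last value is $\exp(\mathrm{i}\,u\cdot e_t'+u^\top\Sigma_tu/2)$, and $\Sigma_t$ is $\F_{t-1}$-measurable. So under $Q$, given $\F_{t-1}$, the vector $e_t'$ has law $N(0,\Sigma_t)$. This is the conditional law of $e_t$ under $\Pr$, and therefore
\[
 \E_Q\,\phi_t(e_t')^2=\E_Q\,\E\big(\phi_t(e_t)^2\mid\F_{t-1}\big).
\]
The lemma now follows from Minkowski's inequality, the Lipschitz property and (\ref{eq:close}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
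Given $\F_{t-1}$, the distance $h_t$ is a function of $e_t$. The squared $L^2$ distance between the root densities of $N(e,I)$ and $N(e',I)$ is
\[
 2-2\exp(-|e-e'|^2/8)\le|e-e'|^2/4,
\]
and passing to a partition can only reduce it. So this function is $\frac12$-Lipschitz, and Lemma~\ref{lem:transport} applies to it.

If $B=\{H_\infty\le N\}$ has positive probability, letting $n\to\infty$ in the lemma gives $\E(R_\infty\mid B)<\infty$. Taking $B=\{R_\infty\le N\}$ gives the reverse implication. As $N$ is arbitrary, the two series converge together almost surely.

Next let $\tau_j$ be the first $n$ with $R_n\ge j$, so that $j\le R_{\tau_j}\le j+2$ when $\tau_j<\infty$. Apply the lemma to $h_t1\{t\le\tau_j\}$, with $n\to\infty$, and to each of the two events
\[
 \big\{\tau_j<\infty,\ \pm(\sqrt{H_{\tau_j}}-\sqrt j)>u+2\big\}.
\]
Each has probability at most $\exp(-u^2/2\Lambda^2)$. Take $u=2\Lambda\sqrt{\log j}$ and use the Borel--Cantelli lemma. Monotonicity of $H_n$ covers the times between successive $\tau_j$, and Lemma~\ref{lem:kelly} gives the last claim.
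\end{proof}

Judd's use of posterior expectations is thus justified in a strong sense. If the posterior expected advantage of the Client has an infinite sum, no arrangement of the odds can confine the damage to unlikely values of $\theta$.

\section{Examples of sustainable odds}\label{sec:examples}

Let $\varphi$ be the standard normal density, and define
\[
 \psi(c)=\int_c^\infty(u-c)^2\varphi(u)\,du .
\]
This function decreases, satisfies $\psi(c)\le\frac12\exp(-c^2/2)$ for $c\ge0$ with equality at zero, and has $\psi(c)\sim2\varphi(c)/c^3$ as $c\to\infty$. From now on $k=1$. We write $\sigma_t^2=\Sigma_t$ and $I_t=\sum_{s\le t}\sigma_s^2$.

\subsection{Gaussian model with a threshold event}\label{sec:threshold}

Consider $E_t=\{Y_t>a_t\}$ and its complement, with odds $q_t$ and $q_t'$ and excess $\varepsilon_t=q_t+q_t'-1$. The true probability of $E_t$ is
\[
 \pi_t=\Phi(z_t+e_t),\qquad z_t=\mu_t+\hat\theta_t(x_t)-a_t .
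\]
Define the \emph{margins} $w_t,w_t'$ by
\[
 q_t=\Phi(z_t+w_t),\qquad 1-q_t'=\Phi(z_t-w_t'),
\]
a margin being infinite if the corresponding odds are at least one. The Client has a favourable bet exactly when $e_t$ lies outside $[-w_t',w_t]$.

\begin{theorem}\label{thm:threshold}
For any choice of odds the following hold almost surely.
\begin{enumerate}
\item[(a)] If $z_t$, $w_t$ and $w_t'$ are eventually bounded, the Forecaster survives if and only if
\begin{equation}\label{eq:test}
 \sum_t\sigma_t^2\big(\psi(w_t/\sigma_t)+\psi(w_t'/\sigma_t)\big)<\infty .
\end{equation}
\item[(b)] Suppose $z_t$ is bounded, $I_t\to\infty$ and $\sigma_t^2\log I_t\to0$. Margins that are both eventually equal to $\sigma_t\sqrt{2\log I_t+\alpha\log\log I_t}$ give survival if and only if $\alpha>-1$. Their excess is asymptotic to
\begin{equation}\label{eq:star}
 \varepsilon_t^\star=2\varphi(z_t)\,\sigma_t\sqrt{2\log I_t}.
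\end{equation}
Any Forecaster with $\limsup\varepsilon_t/\varepsilon_t^\star<1$ is bankrupted.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By (\ref{eq:hbounds}) and the Lipschitz property,
\[
 h_t\asymp\min\{1,(e_t-w_t)_++(-e_t-w_t')_+\},
\]
with constants depending only on the bound for $z_t,w_t,w_t'$. Given $\F_{t-1}$, and given that it is positive, $e_t-w_t$ has a log-concave law on $(0,\infty)$. Its median is therefore comparable with its root mean square, which is bounded. So truncation at one changes its second moment by at most a constant factor. The other side is the same. Hence $r_t$ is comparable with the terms of (\ref{eq:test}), and Theorem~\ref{thm:main} applies.

(b) For the stated margins the terms of (\ref{eq:test}) are comparable with $\sigma_t^2I_t^{-1}(\log I_t)^{-(3+\alpha)/2}$. The increments of $I_t$ are bounded, so comparison with an integral gives the condition $\alpha>-1$. The margins tend to zero, which gives (\ref{eq:star}).

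Now suppose a Forecaster survives with $\limsup\varepsilon_t/\varepsilon_t^\star<1$. Then $r_t\to0$ and $\sigma_t\to0$. So $\Phi(z_t)$ is within $o(1)$ of the interval $[1-q_t',q_t]$, whose length $\varepsilon_t$ tends to zero. Thus both margins tend to zero, and $\varepsilon_t=(1+o(1))\varphi(z_t)(w_t+w_t')$. For some $\delta>0$ the smaller margin is eventually at most $\sigma_t\sqrt{2(1-\delta)\log I_t}$. The terms of (\ref{eq:test}) then eventually exceed $\sigma_t^2/I_t$, whose sum diverges. This contradicts (a).
\end{proof}

Observe that the dynamics and the covariance enter only through the $\sigma_t$. If the model error is a constant bias, then $\sigma_t^2\sim1/t$ and the least margin is $\sqrt{2\log\log t/t}$ to first order. If $I_t$ grows like a power of $t$, it is of order $\sigma_t\sqrt{\log t}$. In neither case is a fixed number of standard deviations enough.

\subsection{Gaussian model with a prescribed risk of ruin}

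\citet{Smith10} asks for odds that carry a small, quantified risk of ruin. Margins of the same first-order size provide this, for any partition. Let $\pi_{t,i}(e)$ be the probability that $E_{t,i}$ would have if $e_t=e$. For $0<\delta\le1$ define $w_t>0$ and the odds by
\begin{equation}\label{eq:recipe}
 \psi(w_t/\sigma_t)=\frac{\delta}{(3+I_t)\log^2(3+I_t)},\qquad
 q_{t,i}=\max_{|e|\le w_t}\pi_{t,i}(e).
\end{equation}
Then $w_t\sim\sigma_t\sqrt{2\log I_t}$ when $I_t\to\infty$.

\begin{proposition}
The odds (\ref{eq:recipe}) are sustainable. For every Client and every $M>1$,
\[
 \Pr(\sup_nW_n>M)\le1/M+\sqrt{\delta/2}.
\]
\end{proposition}

\begin{proof}
Comparison with an integral gives $\sum_t\sigma_t^2\psi(w_t/\sigma_t)\le\delta$. Since $h_t\le(|e_t|-w_t)_+$, the odds are sustainable.

Let $\tilde P$ be the law of the game in which the mean of $Y_t$ is altered by clipping $e_t$ to $[-w_t,w_t]$. All other quantities remain the same functions of $\theta$ and the past. Under $\tilde P$ wealth is a supermartingale, so it exceeds $M$ with probability at most $1/M$. Over any number of rounds,
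\[
 \mathrm{KL}(\Pr\|\,\tilde P)\le\tfrac12\,\E\sum_t(|e_t|-w_t)_+^2=\E\sum_t\sigma_t^2\psi(w_t/\sigma_t)\le\delta .
\]
Pinsker's inequality completes the proof.
\end{proof}

The term $1/M$ is the usual bound for a Forecaster who quotes the true probabilities, so the second term bounds what model error adds to it.

\subsection{Frequency model}

Now let Nature draw with replacement from an urn with $m\ge2$ colours. The proportions $\pi_1,\dots,\pi_m$ have the uniform prior, and the Client knows them. In this subsection $\F_t$ is generated by the draws and the Forecaster's randomisation. If colour $i$ has appeared $n_{t,i}$ times before round $t$, the posterior mean and variance of $\pi_i$ are
\[
 \bar\pi_{t,i}=\frac{n_{t,i}+1}{t-1+m},\qquad
 \sigma_{t,i}^2=\frac{\bar\pi_{t,i}(1-\bar\pi_{t,i})}{t+m}.
\]

\begin{theorem}\label{thm:urn}
For any choice of odds in the urn game, almost surely the Forecaster survives if and only if
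\[
 \sum_t\sum_i\sigma_{t,i}^2\,\psi\Big(\frac{q_{t,i}-\bar\pi_{t,i}}{\sigma_{t,i}}\Big)<\infty .
\]
In particular, odds eventually equal to $\bar\pi_{t,i}+\sigma_{t,i}\sqrt{2\log\log t}$ are sustainable. Their excess is asymptotic to
\[
 \sqrt{\frac{2\log\log t}{t}}\;\sum_i\sqrt{\pi_i(1-\pi_i)} .
\]
Almost surely, a Forecaster whose excess is eventually at most $c$ times this, for some $c<1$, is bankrupted.
\end{theorem}

\begin{proof}
By (\ref{eq:hbounds}), survival means that $\sum_t(\pi_i-q_{t,i})_+^2<\infty$ for each $i$. Fix a colour and drop its index. Let $y_s$ indicate its appearance in round $s$, and put $w_t=q_t-\bar\pi_t$. Since $\bar\pi_s\to\pi$,
\[
 \pi-\bar\pi_t=\sum_{s\ge t}\frac{y_s-\bar\pi_s}{s+m}.
\]
Let $Q=\Pr(\cdot\mid B)$. Write $y_s-\bar\pi_s=d_s+v_s$, where $v_s=\E_Q(y_s\mid\F_{s-1})-\bar\pi_s$. This splits the sum as $M_t+D_t$, where $M_t$ collects the $Q$-martingale differences $d_s$. Pinsker's inequality and the chain rule give $2\E_Q\sum v_s^2\le\log(1/\Pr(B))$. Hardy's inequality gives $\sum D_t^2\le4\sum v_s^2$. Hence $\E_Q\sum D_t^2<\infty$.

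We claim that, with constants depending on $B$,
\begin{equation}\label{eq:lindeberg}
 \E_Q\Big|\E_Q\big((M_t-w_t)_+^2\mid\F_{t-1}\big)-\sigma_t^2\psi(w_t/\sigma_t)\Big|=O(t^{-4/3}).
\end{equation}
Average the function $(u-w_t)_+^2$ over shifts in $[-\rho,\rho]$. This changes it by at most $\rho^2$, and the second derivative of the result is bounded by $2$ and is $1/\rho$-Lipschitz. Now apply Lindeberg's method. Compare the sums in which the $d_s$ are kept up to some index, and replaced thereafter by independent normal variables of variance $\bar\pi_t(1-\bar\pi_t)$. The conditional variance of $d_s$ differs from this by at most $|v_s|+|\bar\pi_s-\bar\pi_t|$. By Taylor's theorem the total expected error is at most a constant times
\[
 \sum_{s\ge t}\Big(\frac{\E_Q|v_s|+\E_Q|\bar\pi_s-\bar\pi_t|}{s^2}+\frac1{\rho s^3}\Big)=O\big(t^{-3/2}+\rho^{-1}t^{-2}\big).
\]
Here we used the Cauchy--Schwarz inequality for the $v_s$, and $\E_Q|\bar\pi_s-\bar\pi_t|\le t^{-1/2}/\Pr(B)$. The wholly normal sum has variance $\sigma_t^2+O(t^{-2})$, which costs a further $O(t^{-2})$. Taking $\rho=t^{-2/3}$ proves (\ref{eq:lindeberg}).

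It follows that $\sum(\pi-q_t)_+^2$ has finite $Q$-expectation if and only if $\sum\sigma_t^2\psi(w_t/\sigma_t)$ has. Take for $B$ the event that one of these sums is at most $N$, as in Theorem~\ref{thm:main}. This proves the criterion.

For the stated odds the terms are of order $1/(t\log t\,(\log\log t)^{3/2})$, and so are summable. With the smaller excess, there is $\delta>0$ such that in every late round some colour has $q_{t,i}-\bar\pi_{t,i}\le\sigma_{t,i}\sqrt{2(1-\delta)\log\log t}$. The terms then eventually exceed $1/(t\log t)$.
\end{proof}

The excesses reported by \citet{Judd} for this model are of order $t^{-1/2}$ and $t^{-1}$. They balance the expected gain from compulsory bets. Theorem~\ref{thm:urn} shows that no odds with either rate withstand a Client who may hold money back.

\section{Bookmaking}\label{sec:book}

We return to the threshold events of section~\ref{sec:threshold}. A \emph{bookmaker} may let the odds of round $t$ depend on the Client's earlier stakes, as well as on $\F_{t-1}$. The states, predictions and thresholds remain $\F_{t-1}$-measurable. A bookmaker's rule is sustainable if every Client's wealth is almost surely bounded. We assume the following throughout this section.
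\begin{enumerate}
\item[(A1)] The states lie on a $d$-dimensional torus. The field $\theta$ is stationary, and its Fourier coefficients have variances comparable with $(1+|j|)^{-2\beta-d}$, $j\in\mathbb Z^d$, where $\beta>0$.
\item[(A2)] For some $\ell\ge1$, the law of $x_{t+\ell}$ given $x_1,\dots,x_t$ has a density between two fixed positive constants.
\item[(A3)] There is a constant $K$ with $|\mu_t-a_t|\le K$ for all $t$.
\end{enumerate}
Assumption (A1) includes the periodic Mat\'ern fields. Assumption (A2) holds for independent uniform states. It also holds, with $\ell=d$, when $x_t$ consists of the last $d$ observations reduced modulo the period.

We shall see that Theorem~\ref{thm:threshold}(b) applies, so that the scientist's least excess is the $\varepsilon_t^\star$ of (\ref{eq:star}).

\begin{theorem}\label{thm:book}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] If $\beta>d/2$, there is a sustainable bookmaker whose excess is always zero.
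\item[(b)] If $\beta\le d/2$ and $c>\sqrt{1-2\beta/d}$, there is a sustainable bookmaker with $\limsup\varepsilon_t/\varepsilon_t^\star\le c$ almost surely, against every Client.
\item[(c)] If $\beta\le d/2$, then against any bookmaker some Client has $W_n\to\infty$ almost surely on the event that the excess is eventually zero. If also $0\le c<\sqrt{1-2\beta/d}$, some Client has $W_n\to\infty$ almost surely on $\{\limsup\varepsilon_t/\varepsilon_t^\star\le c\}$.
\end{enumerate}
\end{theorem}

\subsection{Size of the errors}

Put $\gamma=\beta/(2\beta+d)$, and note that
\begin{equation}\label{eq:ratio}
 \frac{1-4\gamma}{1-2\gamma}=1-\frac{2\beta}{d}.
\end{equation}
The variance of $\theta(x)$ given $\F_{t-1}$ has the standard variational form
\begin{equation}\label{eq:var}
 \sigma_t(x)^2=\max\Big\{g(x)^2\colon\|g\|^2+\sum_{s<t}g(x_s)^2\le1\Big\},
\end{equation}
where $\|\cdot\|$ is the reproducing kernel norm of $\theta$. By (A1) this is equivalent to the Sobolev norm of order $\beta+d/2$. It therefore controls the H\"older norm of any non-integer order $\beta'<\beta$. The rate in the next lemma is the familiar one \citep[compare][]{vdV}.

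\begin{lemma}\label{lem:size}
Almost surely, for some $c_0>0$ and all large $t$,
\[
 c_0t^{-\gamma}\le\sigma_t\le\sup_x\sigma_t(x)\le t^{-\gamma+o(1)} .
\]
\end{lemma}

\begin{proof}
Let $r=t^{-1/(2\beta+d)}$, so that $r^\beta=t^{-\gamma}$ and $tr^d=r^{-2\beta}$. For each fixed $N$ and all large $t$, every cube of side $r/N$ contains a number of earlier states comparable with $r^{-2\beta}$. This follows from (A2), by Chernoff's bound in each residue class modulo $\ell$ and a union bound over a grid of cubes.

A smooth bump at $x_t$, of width $r$ and height a small multiple of $r^\beta$, is then admissible in (\ref{eq:var}). This gives the lower bound.

Conversely, on a cube of side $r$ any admissible $g$ is within $O(r^{\beta'})$ of a polynomial of degree at most $\beta$. Each subcube of side $r/N$ contains a state at which $|g|=O(r^\beta)$. For a large enough fixed $N$, Markov's inequality for derivatives of polynomials bounds the polynomial by twice its largest modulus at these states. So $|g|=O(r^{\beta'})$ everywhere. Let $\beta'$ increase to $\beta$.
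\end{proof}

By the Borel--Cantelli lemma, $|e_t|\le2\sigma_t\sqrt{\log t}$ for all large $t$, so $e_t\to0$. The field $\theta$ has continuous paths, so $z_t$ is bounded by (A3). Also $\log I_t\sim(1-2\gamma)\log t$. Thus Theorem~\ref{thm:threshold}(b) applies, and
\begin{equation}\label{eq:star2}
 \varepsilon_t^\star\sim2\varphi(z_t)\sigma_t\sqrt{2(1-2\gamma)\log t}.
\end{equation}

\subsection{Bookmaker strategies}

Our bookmaker moves prices in the direction of the bets, by the online gradient method of \citet{Zinkevich}. Its link with market making is well known \citep{Abernethy}. The method loses an amount quadratic in the bets. A Client with finite capital also loses a quadratic amount, through the fluctuations of wealth, and a small step size makes the second loss cover the first.

\begin{lemma}\label{lem:follow}
Let $v_t$ be vectors of norm at most one in a separable Hilbert space, and let $[l_t,u_t]$ be real intervals, both $\F_{t-1}$-measurable. Suppose that almost surely there is a vector $f$ with
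\[
 \pi_t-\langle f,v_t\rangle\in[l_t,u_t]\quad\hbox{for all large }t .
\]
Then there is a sustainable bookmaker with $\varepsilon_t\le u_t-l_t$.
\end{lemma}

\begin{proof}
Let $\eta_t$ be the largest power of $1/2$ not exceeding $\Phi(-1-\max_{s\le t}|z_s|)$. Start with $f_1=0$. Let $1-q_t'$ and $q_t$ be the numbers $l_t+\langle f_t,v_t\rangle$ and $u_t+\langle f_t,v_t\rangle$, clipped to $[\eta_t,1-\eta_t]$. The excess lies between $0$ and $u_t-l_t$.

If the Client stakes $b_t$ on $E_t$ and $b_t'$ on its complement, put $\lambda_t=b_t/q_t-b_t'/q_t'$. Set $\tilde\lambda_t=0$ if $\lambda_t>0$ and clipping lowered $q_t$, or if $\lambda_t<0$ and clipping raised $1-q_t'$. Otherwise set $\tilde\lambda_t=\lambda_t$. Update by
\[
 f_{t+1}=f_t+\tfrac14\eta_t^2\tilde\lambda_tv_t .
\]

Consider $t$ so large that the hypothesis holds, $\eta_t$ has reached its final value $\eta$, and $\pi_t\in[\eta,1-\eta]$. Write $\E_t$ for expectation given $\HH_{t-1}$. For every $p\in[1-q_t',q_t]$ we have $\E_tX_t-1\le\lambda_t(\pi_t-p)$. Take $p=q_t$ if $\lambda_t>0$, and $p=1-q_t'$ otherwise. In the two exceptional cases this bound is non-positive. So in all cases
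\[
 \E_tX_t-1\le\tilde\lambda_t\langle f-f_t,v_t\rangle
 \le\frac2{\eta^2}\big(\|f-f_t\|^2-\|f-f_{t+1}\|^2\big)+\frac{\eta^2}8\lambda_t^2 .
\]
The two possible values of $X_t$ are at most $1/\eta$ and differ by $\lambda_t$. Hence
\[
 \E_t(\sqrt{X_t}-1)^2\ge\frac\eta4\,\E_t(X_t-1)^2\ge\frac\eta4\,\pi_t(1-\pi_t)\lambda_t^2\ge\frac{\eta^2}8\lambda_t^2 .
\]
Since $2(\sqrt X-1)=(X-1)-(\sqrt X-1)^2$, we obtain
\[
 \log\E_t\sqrt{X_t}\le\eta^{-2}\big(\|f-f_t\|^2-\|f-f_{t+1}\|^2\big).
\]
This telescopes along each path, so $\prod_{t\le n}\E_t\sqrt{X_t}$ is bounded above. Dividing $\sqrt{W_n}$ by this product gives a non-negative martingale. Therefore $W_n$ is almost surely bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:book}(a)]
Choose $d/2<s<\beta$. By (A1), $\theta$ lies almost surely in the Sobolev space $H^s$, which is a Banach algebra of continuous functions. Since $\Phi$ is entire, $f(u,x)=\Phi(u+\theta(x))$ belongs to the Hilbert space $H^1([-K,K];H^s)$, where we may take $K>0$. Point evaluations on this space have uniformly bounded norms, and $\pi_t=f(\mu_t-a_t,x_t)$. Rescale the norm and apply Lemma~\ref{lem:follow} with $l_t=u_t=0$.
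\end{proof}

For rougher fields we group together rounds whose errors are nearly the same, up to known quantities. The bookmaker then pays for an unusually large error once for each group, whereas the scientist pays in every round.

\begin{proof}[Proof of Theorem~\ref{thm:book}(b)]
Fix $\alpha>1-4\gamma$ and $0<\delta<1$. The \emph{level} of round $t$ is the smallest integer power of $1+\delta$ that is at least $\sigma_t$. We designate \emph{anchor} rounds recursively. Attach round $t$ to the earliest anchor $s<t$ of the same level for which $\theta(x_t)-\theta(x_s)$ has standard deviation at most $\delta\sigma_t$ given $\F_{t-1}$. If there is none, make $t$ an anchor and attach it to itself. The anchor $s(t)$ is $\F_{t-1}$-measurable, and tends to infinity because $\sigma_t\to0$.

\emph{Counting anchors.} Fix a level $\sigma<1/2$; the higher levels contain only finitely many rounds. Fix a non-integer $\beta'<\beta$. The map $x\mapsto\theta(x)$ into $L^2(\Pr)$ is H\"older of order $\beta'$. So the torus can be cut into $O(\sigma^{-d/\beta'})$ cubes, on each of which $\theta(x)$ is within $\delta\sigma/8$ in $L^2(\Pr)$ of its Taylor polynomial $T\cdot p(x)$. Here $T$ is a Gaussian vector of fixed dimension and bounded covariance, and $p(x)$ is a bounded vector of monomials. Gaussian conditioning only reduces variances, so the bound $\delta\sigma/8$ also holds for the conditional standard deviations of the remainder.

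Fix a cube. The matrices $M_t=\Cov(T\mid\F_{t-1})+\sigma^2I$ decrease with $t$, and lie between $\sigma^2I$ and a constant multiple of $I$. Time therefore splits into $O(\log(1/\sigma))$ runs, in each of which $\det M_t$ stays above half its initial value. If $M$ is the initial matrix of a run, then $M/2\preceq M_t\preceq M$ throughout the run. Write $|p|_M^2=p^\top Mp$. Anchors $s<t$ belonging to this level, cube and run satisfy
\[
 |p(x_t)|_M=O(\sigma),\qquad|p(x_t)-p(x_s)|_M\ge\delta\sigma_t-\delta\sigma/4\ge\delta\sigma/4 .
\]
Comparison of volumes shows that their number is bounded. The level thus has $O(\sigma^{-d/\beta'}\log(1/\sigma))$ anchors. Sum over levels, using Lemma~\ref{lem:size} and $\gamma d/\beta=1-2\gamma$. There are at most $n^{1-2\gamma+o(1)}$ anchors among the first $n$ rounds.

\emph{Large errors are square summable.} For an anchor $s$ define
\[
 f(s)=\operatorname{sign}(e_s)\big(|e_s|-\sigma_s\sqrt{2\alpha\log s}\big)_+,
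\]
and put $f(s)=0$ otherwise. Then $\E(f(s)^2\mid\F_{s-1})\le\sigma_s^2s^{-\alpha}$. Over the anchors between $n$ and $2n$ these expectations total at most $n^{1-4\gamma-\alpha+o(1)}$, so their whole sum is finite. Stopping before this predictable sum exceeds a given constant, and taking expectations, shows that $f\in\ell^2$ almost surely.

\emph{The intervals.} Let $s=s(t)$, and let $\Delta_t$ be $\theta(x_t)-\theta(x_s)$ minus its mean given $\F_{t-1}$. By the Borel--Cantelli lemma, $|\Delta_t|\le2\delta\sigma_t\sqrt{\log t}$ for large $t$. We have
\[
 z_t+e_t=z_t^\circ+e_s+\Delta_t,\qquad z_t^\circ=z_t+\hat\theta_s(x_s)-\hat\theta_t(x_s).
\]
Here $z_t^\circ$ is $\F_{t-1}$-measurable, and $z_t^\circ-z_t\to0$. Since $\sigma_s\le(1+\delta)\sigma_t$, Taylor's theorem gives
\[
 \pi_t=\Phi(z_t^\circ)+\varphi(z_t^\circ)(e_s+\Delta_t)+O(\sigma_t^2\log t).
\]
Consequently, for large $t$,
\[
 \big|\pi_t-\varphi(z_t^\circ)f(s)-\Phi(z_t^\circ)\big|
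 \le\varphi(z_t)\sigma_t\sqrt{\log t}\,\big((1+\delta)\sqrt{2\alpha}+3\delta\big).
\]
Apply Lemma~\ref{lem:follow} in $\ell^2$, with $v_t$ equal to $\varphi(z_t^\circ)$ times the $s(t)$th unit vector. The excess is at most twice the right-hand side. By (\ref{eq:ratio}) and (\ref{eq:star2}), the claim follows on taking $\alpha$ close to $1-4\gamma$ and $\delta$ small.
\end{proof}

\subsection{A discreet Client}

A Client who always bets on the truth teaches the bookmaker too much. Like the insider of \citet{Kyle}, ours releases information slowly. The Client consults $\theta$ so rarely that the bets add only a small fraction to what the observations already reveal.

\begin{proof}[Proof of Theorem~\ref{thm:book}(c)]
Fix $0<\delta<1/4$. Let $U_t$ be uniform on $[0,1]$ and $\zeta_t$ standard normal, all private and independent. Put
\[
 J_t=1\{U_t\le\delta^4\sigma_t^2\},\qquad S_t=\theta(x_t)+\delta\sigma_t\zeta_t .
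\]
Let $\G_t$ be generated by $\F_t$ and the pairs $(J_s,J_sS_s)$, $s\le t$. In round $t$ the Client uses Kelly's stakes for the information $\G_{t-1}\vee\sigma(J_t,J_tS_t)$, and ignores all other knowledge of $\theta$. By induction the bookmaker's odds are $\G_{t-1}$-measurable. Let $\tilde h_t$ be the distance $h$ computed from this Client's probabilities. It is bounded and $\G_t$-measurable. By Lemma~\ref{lem:kelly} and the conditional Borel--Cantelli lemma, it suffices to show that
\begin{equation}\label{eq:goal}
 \sum_t\E(\tilde h_t^2\mid\G_{t-1})=\infty .
\end{equation}

\emph{The bets reveal little.} Given $\G_{t-1}$, the value $\theta(x_t)$ is Gaussian with some variance $\tilde\sigma_t^2\le\sigma_t^2$. Let $g_t$ attain the maximum in (\ref{eq:var}) at $x_t$. Using $g_t$ in the corresponding formula with the extra observations gives
\[
 \tilde\sigma_t^2\ge\frac{\sigma_t^2}{1+V_t},\qquad
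 V_t=\sum_{s<t}\frac{J_s\,g_t(x_s)^2}{\delta^2\sigma_s^2}.
\]
Call $t$ \emph{good} if $V_t\le\delta$. We claim that the sum of $1/t$ over good rounds is almost surely infinite.

Condition on $\F_\infty$. The $J_s$ are then independent, and $V_t$ has mean at most $\delta^2$. So $V_t\le\delta/2$ with probability at least $1/2$. It follows that $\sum_t1\{V_t\le\delta/2\}/t$ diverges with probability at least $1/2$. Indeed, otherwise it would be bounded by a constant on an event of probability greater than $1/2$, over which its integral is infinite.

Now $\sup_x|g_t(x)|\to0$ by Lemma~\ref{lem:size}, so changing finitely many $J_s$ changes $V_t$ by $o(1)$. The event that $\sum_t1\{V_t\le\delta'\}/t$ diverges for some $\delta'<\delta$ is therefore a tail event. Kolmogorov's zero--one law proves the claim.

\emph{The Client's advantage.} Given $\G_{t-1}$ and $J_t=1$, the Client's probability for $E_t$ is $\Pi_t(Z)$, where $Z$ is standard normal and
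\[
 \Pi_t(u)=\Phi\bigg(\frac{\tilde z_t+\omega_tu}{\sqrt{1+\tau_t^2}}\bigg).
\]
Here $\tilde z_t=\mu_t+\E(\theta(x_t)\mid\G_{t-1})-a_t$. The variance of $\theta(x_t)$ left after seeing $S_t$ is $\tau_t^2\le\delta^2\sigma_t^2$, and $\omega_t^2=\tilde\sigma_t^2-\tau_t^2$. In good rounds $(1-2\delta)\sigma_t^2\le\omega_t^2\le\sigma_t^2$. Also $\tilde z_t-z_t\to0$, since both posterior means are eventually within $2\sigma_t\sqrt{\log t}$ of $\theta(x_t)$.

Suppose $0\le c<\sqrt{1-2\beta/d}$. By (\ref{eq:ratio}) we can choose $\alpha<1-4\gamma$ and $\delta$ so that $(1-2\delta)\alpha>c^2(1-2\gamma)$. Put $N_t=\sqrt{2\alpha\log t}$. On $\{\limsup\varepsilon_t/\varepsilon_t^\star\le c\}$, equation (\ref{eq:star2}) shows that in all late good rounds
\[
 \Pi_t(N_t)-\Pi_t(-N_t)=(2+o(1))\varphi(z_t)\omega_tN_t\ge\varepsilon_t+2\sigma_t .
\]
So either $\Pi_t(N_t)\ge q_t+\sigma_t$ or $\Pi_t(-N_t)\le1-q_t'-\sigma_t$. By (\ref{eq:hbounds}), in these rounds
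\[
 \E(\tilde h_t^2\mid\G_{t-1})\ge\delta^4\sigma_t^4\,\Phi(-N_t)=t^{-4\gamma-\alpha+o(1)}\ge1/t .
\]
This proves (\ref{eq:goal}).

If $\beta\le d/2$ and the excess is eventually zero, take $N_t=1$ instead. The same argument bounds $\E(\tilde h_t^2\mid\G_{t-1})$ below by a positive multiple of $\sigma_t^4$ in late good rounds. Since $4\gamma\le1$, Lemma~\ref{lem:size} gives $\sigma_t^4\ge c_0^4/t$, and (\ref{eq:goal}) follows again.
\end{proof}

\section{Summary, discussion and conclusions}

We have asked for the smallest excess with which a Forecaster can face a Client who knows the truth. With Gaussian noise and Gaussian model error there is an exact test, which the Forecaster can apply without seeing the truth or the bets. Under the conditions of Theorem~\ref{thm:threshold}(b) it gives the margin $\sigma_t(2\log\sum_{s\le t}\sigma_s^2)^{1/2}$. Under (A1)--(A3) with $\beta<d/2$, the bookmaker's least excess is obtained by replacing $\sum\sigma_s^2$ with $\sum\sigma_s^4$ in (\ref{eq:star}). Judd's distinction between scientist and bookmaker thus matters greatly for smooth errors in few variables, and very little when $d$ is large compared with $\beta$.

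Several limitations remain. The statements are almost sure under the prior for the model error, not for each fixed error. The test applies to any odds, including those derived from a mistaken covariance, but evaluating it requires the correct covariance and noise level. The coin example of section~\ref{sec:theory} shows that some assumption on the prior is unavoidable, and we do not know the weakest one. Finally, we have treated forecasts one step ahead. At longer lead times the model error passes through the nonlinear dynamics and its effect is no longer Gaussian. Finding the least sustainable excess there is the natural next problem.

\end{document}
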